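\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PATHAVI}{\textsc{PathAVI}}
\newcommand{\NNF}{\operatorname{NNF}}
\newcommand{\LM}{L_{\mathrm{MCP}}}

\title{A Sharp Dimension Threshold for Long Pivot Paths\\
in Affine Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Huber and Ferris estimate the worst case of \PATHAVI{}, their pivotal
method for affine variational inequalities, by counting the faces of the
feasible set. For $m$ inequalities in dimension $n$, the upper bound theorem
gives the largest possible count $\Phi(n,m)$. We show that, for fixed $n\ge2$
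and $m\to\infty$, the longest nondegenerate path from a ray start traverses
$(1-o(1))\Phi(n,m)$ cells if and only if $n\le5$. The long paths use the
identity matrix. For $n\ge6$, every path falls short of $\Phi(n,m)$ by a
positive fraction depending only on $n$, whatever the polyhedron and the
matrix. More generally, a family of problems whose constant term depends
affinely on $p\ge1$ parameters can meet $(1-o(1))\Phi(n,m)$ cells
nondegenerately if and only if $p\ge2\lfloor n/2\rfloor-3$. We also show that
the same pivoting method on the mixed complementarity reformulation obeys our
asymptotic bounds with $n+1$ in place of $n$. In fixed dimension, the
exponential gap between the cell counts of the two formulations thus becomes a
worst-case gap of order $1$ for even $n$ and of order $m$ for odd $n$.
\end{abstract}

\section{Introduction}

In this paper, we determine the dimensions in which complementary pivoting for
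affine variational inequalities (AVIs) can be asymptotically as slow as a count
of faces allows. For a polyhedron $C=\{z\in\R^n\mid Az\ge b\}$, a matrix $M$ and
a vector $q$, the problem $\mathrm{AVI}(C,q,M)$ asks for a point $z\in C$ with
\begin{equation}
\langle Mz+q,\,y-z\rangle\ge0\quad\text{for all }y\in C. \tag{AVI}
\end{equation}
Its solutions correspond to the zeros of Robinson's normal
map~\cite{robinson92}. The method of Cao and Ferris~\cite{cao96} and its
structure-preserving version \PATHAVI{}, due to Kim, Huber and
Ferris~\cite{khf18}, look for such a zero by following the solutions of
\begin{equation}
G_C(x,t):=M\pi_C(x)+q+x-\pi_C(x)-tr=0. \label{eq:G}
\end{equation}
Here $\pi_C$ is the Euclidean projector and $r$ is a covering vector. The path
begins on a ray, and the aim is to reach $t=0$.

The map $G_C$ is affine on each cell of a subdivision that has one
full-dimensional cell per nonempty face of $C$. Each pivot traverses one cell.
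On this basis, \cite[Section~5]{khf18} measures worst-case performance by the
number of cells. It compares that number with the count for the reformulation
as a mixed complementarity problem (MCP), which is $2^m$ when $m$ inequalities
are dualized and $z$ is free. The analysis leaves open how many of these cells
a single path can traverse. By McMullen's upper bound
theorem~\cite{mcmullen70}, the best bound in terms of $n$ and $m$ that a face
count can give is $\Phi(n,m)$, the number of nonempty faces of a dual cyclic
$n$-polytope with $m$ facets.

Several lower bounds are known. Murty~\cite{murty78} and Fathi~\cite{fathi79}
constructed exponentially long paths for Lemke's method on the orthant.
G\"artner, Jaggi and Maria~\cite{gjm12} did so for a parametric quadratic
program from machine learning. Mairal and Yu~\cite{mairal12} obtained Lasso
paths with $(3^n+1)/2$ segments by an inductive tripling. For $M=0$ the path
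follows a planar shadow of $C$, so the deformed products of Amenta and
Ziegler~\cite{amenta99} already show that the worst case has the same order
$m^{\lfloor n/2\rfloor}$ as $\Phi(n,m)$. For $n\ge4$ they do not reach its
leading coefficient: a product of two polygons, for example, has at most about
half of $\Phi(4,m)$ faces. The closest question to ours is Klee's, on monotone
edge paths. There the upper bound theorem is attained in dimension
four~\cite{pfeifle05}, but not in dimension six with nine
facets~\cite{pfeifle04}. Those results do not decide our question, since a
complementary path moves through faces of all dimensions and is determined
by $M$, $q$ and $r$.

We prove that, for fixed $n\ge2$ and growing $m$, the maximum length of a
nondegenerate path is asymptotic to $\Phi(n,m)$ exactly when $n\le5$
(Theorem~\ref{thm:main}). In particular, it is $2m^2+O(m)$ for $n=4$ and
$6m^2+O(m)$ for $n=5$. The maximum is taken over all data and all ray starts.
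The lower bounds hold with $M=I$, and the upper bounds make no assumption
on $M$. The threshold is the case $p=1$ of a result on $p$-parameter
families: asymptotically $\Phi(n,m)$ cells can be met nondegenerately if and
only if $p\ge2\lfloor n/2\rfloor-3$ (Theorem~\ref{thm:family}). We also give,
in every dimension $n\ge2$, polytopes with $\Theta(m^{\lfloor n/2\rfloor})$
faces on which one path traverses every cell (Theorem~\ref{thm:all}).

The main difficulty is that the upper bound has to cover every polyhedron and
every matrix. A universality theorem of P\'or~\cite{por18} lets us pass to
constraints that behave like evaluations of a polynomial at rapidly increasing
nodes. The coordinates of a point on a face then behave like a log-concave
sequence, and those of a normal vector like a log-convex one. We show that
linear relations can match these two sequences in at most three places. An
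explicit example with three relations shows that this number is sharp.

For the MCP reformulation, solved by the same method from a ray start, we
obtain the same asymptotic bounds with $n+1$ in place of $n$
(Theorem~\ref{thm:mcp}). Its worst case in fixed dimension is therefore of
order $m^{\lceil n/2\rceil}$. For $n=2$ and $n=4$ it is asymptotically three
times the worst case of \PATHAVI{}.

Section~\ref{sec:background} defines the quantities that we count and states
the two theorems on which the upper bounds rest. Section~\ref{sec:theory}
contains the constructions, the obstruction and the threshold theorems.
Section~\ref{sec:mcp} compares the two formulations, and
Section~\ref{sec:conclusions} lists what remains open.

We use the following notation. The matrix $A$ has $m$ rows $A_i$, and finite
bounds on variables count as rows. For $S\subseteq\{1,\dots,m\}$, the rows
indexed by $S$ form $A_S$. The number of nonempty faces of $C$, including $C$
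itself, is $\NNF(C)$. Vectors in $\R^N$ are in \emph{general position} if any
$N$ of them are linearly independent. Unless stated otherwise,
$k=\lfloor n/2\rfloor$. Asymptotic notation refers to $m\to\infty$ with all
other parameters fixed.

\section{Background}\label{sec:background}

In this section, we describe a path by the active sets that it visits. See
\cite{cao96,cps92,khf18} for the details of the pivoting method.

With multipliers $\lambda$ and slacks $s$, the method follows solutions of
\begin{equation}
Mz+q-tr-A^T\lambda=0,\qquad s=Az-b+td,\qquad 0\le s\perp\lambda\ge0.
\label{eq:comp}
\end{equation}
For \PATHAVI{} we have $d=0$, and $x=z-A^T\lambda$ solves~\eqref{eq:G}. A
nonzero $d$ occurs only in Section~\ref{sec:mcp}. A ray start takes $r$ in the
relative interior of the normal cone at a vertex of $C$, or at a suitable
implicit extreme point~\cite{khf18} if $C$ contains lines.

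A \emph{run} is the path from a ray start until $t=0$ or a secondary ray. Its
\emph{length} is its number of linear pieces, the starting ray included. The
run is \emph{nondegenerate} if the constant term of the $n+m$ linear equations
in~\eqref{eq:comp} is not a combination of fewer than $n+m$ of their columns.
The length is then the number of cells traversed. Nondegeneracy holds for
generic $(q,b)$, and lexicographic pivoting enforces it by a symbolic
perturbation. We write $L(n,m)$ for the maximum length of a nondegenerate run
of \PATHAVI{} in dimension $n$ with at most $m$ inequalities.

In the relative interior of a piece of a nondegenerate run, exactly one of
$s_i$ and $\lambda_i$ is positive for each $i$. The columns of these $m$
variables, together with those of $z$ and $t$, contain a basis. Hence, for
$S=\{i\mid\lambda_i>0\}$, the system
\begin{equation}
Mz+q-tr=A_S^T\lambda_S,\qquad A_Sz+td_S=b_S \label{eq:piece}
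\end{equation}
has full row rank in the unknowns $(z,t,\lambda_S)$. Its solutions form a line,
so different pieces have different sets $S$. This suggests a local notion,
which we state for any number of parameters.

\begin{definition}\label{def:met}
A \emph{$p$-parameter family} is a tuple $(A,b,M,q,R)$ with
$R\in\R^{n\times p}$. It \emph{meets} the set $S\subseteq\{1,\dots,m\}$ if the
system
\begin{equation}
Mz+q-Rt=A_S^T\lambda_S,\qquad A_Sz=b_S \label{eq:met}
\end{equation}
in the unknowns $(z,t,\lambda_S)$ has full row rank and has a solution with
$\lambda_S>0$ and $A_iz>b_i$ for all $i\notin S$. Such a solution is a
\emph{witness} for $S$. We write $E_p(n,m)$ for the maximum number of sets met
by a $p$-parameter family in dimension $n$ with at most $m$ inequalities.
\end{definition}

This is what we mean by meeting a cell nondegenerately. We have just seen that
$L(n,m)\le E_1(n,m)$. Likewise, $E_p(n,m)$ bounds the number of cells traversed
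by all nondegenerate runs on one AVI whose covering vectors lie in a given
$p$-dimensional subspace. For $M=I$, a witness gives a point $x=Rt-q$ in the
interior of the cell $F+N_F$ of the normal manifold, where $F$ is the face with
active set $S$ and $N_F$ is its normal cone.

\begin{lemma}\label{lem:stable}
If a family meets $S$, then $A_S$ has full row rank, and every sufficiently
close family also meets $S$.
\end{lemma}
\begin{proof}
The first claim is part of the rank condition. A linear system of full row rank
has, after a small perturbation, a solution close to any given one. The
remaining conditions are strict inequalities.
\end{proof}

We use the upper bound theorem in its dual form.

\begin{theorem}[McMullen \cite{mcmullen70}; see {\cite[Chapter 8]{ziegler95}}]
\label{thm:ubt}
Let $m>n\ge2$. An $n$-polytope with at most $m$ facets has, in each dimension,
no more faces than the dual cyclic $n$-polytope with $m$ facets. The latter has
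$\binom mk$ faces of codimension $k$. Its number of nonempty faces is
$\Phi(n,m)=\sum_{i=0}^n2^ih_i$, where $h_i=h_{n-i}=\binom{m-n-1+i}{i}$ for
$0\le i\le k$.
\end{theorem}

In particular $\Phi(2,m)=2m+1$, $\Phi(3,m)=6m-9$, and
\begin{equation}
\Phi(n,m)=\gamma_n\frac{m^k}{k!}+O(m^{k-1}),\qquad
\gamma_{2k}=2^k,\quad\gamma_{2k+1}=3\cdot2^k. \label{eq:Phi}
\end{equation}
The second result is a normal form for long sequences of vectors. We order the
coordinates as in \cite[Section~2]{por18}.

\begin{theorem}[P\'or {\cite[Theorem 1.3]{por18}}]\label{thm:por}
For all $N\ge2$, $K>1$ and $T'$ there is a $T$ with the following property.
Every sequence of $T$ vectors in general position in $\R^N$ has a subsequence
whose image $a_1,\dots,a_{T'}$ under some invertible linear map satisfies
\begin{equation}
a_{i,j}>0\ \text{ for all }i,j,\qquad
\frac{a_{i+1,j'}}{a_{i+1,j}}>K\,\frac{a_{i,j'}}{a_{i,j}}
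\ \text{ for all }i<T'\text{ and }j<j'. \label{eq:growth}
\end{equation}
\end{theorem}

\section{Theoretical results}\label{sec:theory}

In this section, we bound $E_p(n,m)$ and $L(n,m)$ from both sides. We first
show that a polygon or an interval can be added as a factor without missing
any of its faces. We next construct a family with $2k-3$ parameters that meets
almost $\Phi(2k,m)$ sets. We then prove that fewer parameters cannot do so,
and we combine these results.

\subsection{Paths that traverse every cell}

We begin by turning sets that are met into cells on a single path.

\begin{lemma}\label{lem:realize}
Suppose that a $p$-parameter family in dimension $n$ with $m$ inequalities and a
symmetric positive definite matrix meets $\nu\ge1$ sets. Then some
$p$-parameter family with $M=I$, on a polytope given by at most $m+n+1$
inequalities, meets at least $\nu$ sets. If $p=1$, it can be chosen so that
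\PATHAVI{} has a nondegenerate run of length at least $\nu$. If the original
inequalities are the facets of a simple polytope, the new polytope can be taken
to be combinatorially equivalent to it, with no inequality added.
\end{lemma}
\begin{proof}
Substitute $z'=M^{1/2}z$ and multiply the first equation of~\eqref{eq:met} by
$M^{-1/2}$. This gives $M=I$. Fix a witness for each of the $\nu$ sets. If $C$
is unbounded, add the $n+1$ inequalities of a simplex that contains the
$z$-parts of these witnesses in its interior.

Let $p=1$ and $R=r$. Replacing $q$ by $q+t_0r$ adds $t_0$ to the parameter of
every witness, so we may assume that all these parameters are positive. By
Lemma~\ref{lem:stable} we may perturb the data so that the vectors $(A_i,b_i)$
are in general position, $r^Tz$ is nonconstant on every edge,
and~\eqref{eq:comp} is nondegenerate. A small perturbation of the facets of a
simple polytope preserves its combinatorial type. Now $r$ is interior to the
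normal cone at the vertex that maximizes $r^Tz$, so it defines a ray start.
Since $G_C(x,t)=x+q-tr$, the run is the whole ray $\{(tr-q,t)\mid t\ge0\}$. It
passes through every chosen witness.
\end{proof}

Our factors are polytopes on which a rank-one modification of a positive
definite AVI has a solution in every face.

\begin{definition}
Let $D=\{y\mid By\ge\beta\}$ be a simple polytope given by its facets, let $M_0$
be symmetric positive definite, and put $M'=M_0-r_0c^T$. We call
$(D,M_0,r_0,c)$ a \emph{driver} if, for the active set $S_0$ of every nonempty
face of $D$, the square system
\begin{equation}
M'y=B_{S_0}^T\mu,\qquad B_{S_0}y=\beta_{S_0} \label{eq:driver}
\end{equation}
is nonsingular and its solution satisfies $\mu>0$ and $B_iy>\beta_i$ for
$i\notin S_0$.
\end{definition}

\begin{proposition}\label{prop:driver}
There is a driver on an interval, and there is one on an $m$-gon for every
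$m\ge4$.
\end{proposition}
\begin{proof}
For $D=[-1,1]$ take $M_0=r_0=1$ and $c=2$. Then $M'=-1$. The solutions are
$y=0$, and $y=\pm1$ with multiplier $1$.

For the polygon, choose finite sets $X_+,X_-\subset[1,2]$, both containing $1$
and $2$, with $|X_+|+|X_-|=m$. Let $D$ be given by
\[
s_\pm(w;y):=w^2\pm(y_2-2wy_1)\ge0\qquad(w\in X_\pm),
\]
and take
\[
M_0=\begin{pmatrix}2&3\\3&5\end{pmatrix},\quad r_0=\binom11,\quad c=\binom25,
\qquad\text{so that}\quad M'y=\binom{-2y_2}{y_1}.
\]
The solutions of~\eqref{eq:driver} are as follows.
\begin{itemize}
\item At $y=0$ all slacks are positive, and $\det M'=2$.
\item For $u\in X_+$ let $y=(u,u^2)$. Then $s_+=(w-u)^2$,
$s_-=w^2+2wu-u^2>0$ and $M'y=u\,(-2u,1)$. The system is nonsingular, because
the quadratic form of $M'$ has the value $-2u\ne0$ on the edge direction
$(1,2u)$.
\item For consecutive $u,u'\in X_+$ let $y=(\frac{u+u'}2,uu')$. Then
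$s_+=(w-u)(w-u')$, $s_-\ge1+u+u'-uu'>0$ and
$M'y=\frac{u'}2(-2u,1)+\frac u2(-2u',1)$.
\item Let $y=(\frac52,6)$. Then $s_+=(w-2)(w-3)$, $s_-=(w-1)(w+6)$ and
$M'y=\frac72(-4,1)+(2,-1)$.
\end{itemize}
In the last two cases the two active rows are independent, so the system is
nonsingular. Negating $y$ and exchanging $X_+$ and $X_-$ gives the remaining
solutions. We have found $m$ edges and $m$ vertices. Hence $D$ is a bounded
$m$-gon and all its faces have been treated.
\end{proof}

The next construction follows the idea behind deformed
products~\cite{amenta99} and the tripling in~\cite{mairal12}: while the path
stays in one cell of the new factor, the parameter of the old problem sweeps
through its whole range.

\begin{proposition}\label{prop:product}
Let $(D,M_0,r_0,c)$ be a driver, and let $(A,b,M,q,R)$ be a $p$-parameter family
on $C$ with $p\ge1$ and $M$ symmetric positive definite. If this family meets
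$\nu$ sets, then some $p$-parameter family on $D\times C$ with a symmetric
positive definite matrix meets at least $\nu\cdot\NNF(D)$ sets.
\end{proposition}
\begin{proof}
Write $R=[\,r\ \ R'\,]$ and $t=(t_1,t')$. For $H,\varepsilon>0$ put
\[
\hat M=\begin{pmatrix}M_0&\varepsilon Hcr^T\\ \varepsilon Hrc^T&\varepsilon M
\end{pmatrix},\qquad
\hat q=\binom{0}{\varepsilon q},\qquad
\hat R=\begin{pmatrix}r_0&0\\ \varepsilon Hr&\varepsilon R'\end{pmatrix}.
\]
Let $S_0$ be the active set of a face of $D$, and let $S$ be met with witness
$(z,\tau,\lambda_S)$. Write the multipliers of the product as
$(\mu,\varepsilon\lambda_S)$ and divide the second block of equations by
$\varepsilon$. System~\eqref{eq:met} for the disjoint union of $S_0$ and $S$
becomes
\begin{equation}
\begin{aligned}
M_0y+\varepsilon Hc\,r^Tz-t_1r_0&=B_{S_0}^T\mu,&\quad B_{S_0}y&=\beta_{S_0},\\
Mz+q-H(t_1-c^Ty)\,r-R't'&=A_S^T\lambda_S,& A_Sz&=b_S.
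\end{aligned}\label{eq:product}
\end{equation}
Replace $M'y$ in~\eqref{eq:driver} by $M'y-(\tau_1/H)r_0$. For large $H$ the
solution $(y,\mu)$ still satisfies the strict inequalities. With
$t_1=c^Ty+\tau_1/H$ and $t'=\tau'$, it and $(z,\lambda_S)$
solve~\eqref{eq:product} for $\varepsilon=0$.

Keep this $t$ fixed. Then~\eqref{eq:product} is a square system, and for
$\varepsilon=0$ it is block triangular. Its diagonal blocks are nonsingular,
because $M_0$ and $M$ are positive definite and the active rows are
independent. For small $\varepsilon>0$ it therefore remains nonsingular, and
its solution satisfies the strict inequalities. There are finitely many pairs
$(S_0,S)$, so one $H$ and then one $\varepsilon$ serve for all of them. Finally,
$\hat M$ is positive definite for small $\varepsilon$, since the Schur
complement of $M_0$ is $\varepsilon M-O(\varepsilon^2)$.
\end{proof}

It follows that the bound $\NNF(C)$ of~\cite{khf18} can hold with equality.

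\begin{theorem}\label{thm:all}
Every product of intervals and of polygons with at least four sides is
combinatorially equivalent to a polytope $C$ on which \PATHAVI{}, with $M=I$ and
suitable $q$ and $r$, has a nondegenerate run of length $\NNF(C)$. In
particular, for $n\ge2$ and $m\ge2n$ this holds for some $n$-polytope with $m$
facets and $\Theta(m^k)$ faces.
\end{theorem}
\begin{proof}
For a driver, the family $(B,\beta,M_0,0,r_0)$ meets the active set of every
face: take the solution of~\eqref{eq:driver} and $t=c^Ty$. The rank condition
holds because $M_0$ is positive definite and the active rows are independent.
Add the other factors by Propositions~\ref{prop:driver}
and~\ref{prop:product}, and apply Lemma~\ref{lem:realize}. For the last claim,
use $k$ polygons of nearly equal size, and an interval if $n$ is odd.
\end{proof}

For $n=2$ and $n=3$ these polytopes have $2m+1$ and $3(2m-3)$ faces, which is
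$\Phi(n,m)$. For $n\ge4$ they have too few faces, and we need another example.

\subsection{A family on the nonnegative polynomials}

The feasible set now consists of the monic polynomials of degree $2k$ that are
nonnegative on a geometric progression. For quartics, the family has a single
parameter.

\begin{proposition}\label{prop:cyclic}
Let $k\ge2$ and $n=2k$. There is a $(2k-3)$-parameter family in dimension $n$,
with $m$ inequalities and a symmetric positive definite matrix, that meets at
least $2^km^k/k!-O(m^{k-1})$ sets.
\end{proposition}
\begin{proof}
Index the coordinates by $0,\dots,n-1$, with unit vectors $e_j$. Put
$P_z(x)=x^n+\sum_{j<n}z_jx^j$ and $x_i=2^i$. The inequalities are
$P_z(x_i)\ge0$ for $i=1,\dots,m$, so that $A_i=(1,x_i,\dots,x_i^{n-1})$. Let
$q=3e_0$ and $R=[\,e_3\ \cdots\ e_{n-1}\,]$. Let the only nonzero entries of
$M$ be
\[
M_{1,n-1}=M_{n-1,1}=-1,\qquad M_{2,n-2}=M_{n-2,2}=2.
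\]
In the first equation of~\eqref{eq:met}, rows $3,\dots,n-1$ only determine $t$.
Rows $0,1,2$ read
\begin{equation}
\sum_{i\in S}\lambda_i=3,\qquad
\sum_{i\in S}\lambda_ix_i=\sigma_1,\qquad
\sum_{i\in S}\lambda_ix_i^2=2\sigma_2, \label{eq:moments}
\end{equation}
where $\sigma_1=-z_{n-1}$ and $\sigma_2=z_{n-2}$ are the first two elementary
symmetric functions of the roots of $P_z$. These equations are unchanged when
all nodes and roots are multiplied by the same positive number.

Let $g\ge3$ be an integer to be chosen. Take $i_1<\dots<i_k<m$ with
consecutive differences at least $g$. Let $S$ be a union of $k$ blocks, the
$l$th of which is $\{i_l\}$ or $\{i_l,i_l+1\}$. For fixed $g$ there are
$2^km^k/k!-O(m^{k-1})$ such sets. We show that all of them are met.

Scale the nodes so that $x_{i_k}=1$. Let $S'$ be the union of the first $k-1$
blocks. Its nodes are at most $2^{1-g}$. Let $U$ be the product, over these
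blocks, of $(x-x_{i_l})^2$ for a singleton and of $(x-x_{i_l})(x-x_{i_l+1})$
for a pair. Then $U$ vanishes at the nodes of $S'$ and is positive at all
others. We look for a witness with
\[
P_z(x)=(x-1)(x-\xi)\,U(x).
\]
Give every node of $S'$ the multiplier $\alpha_0/|S'|$, and give the nodes $1$
and $2$ the multipliers $\alpha_1$ and $\alpha_2$. Equations~\eqref{eq:moments}
are affine in $(\alpha_0,\alpha_1,\alpha_2,\xi)$. Uniformly in $S$ and $m$, their
coefficients differ by $O(2^{-g})$ from those of
\[
\alpha_0+\alpha_1+\alpha_2=3,\qquad \alpha_1+2\alpha_2=1+\xi,\qquad
\alpha_1+4\alpha_2=2\xi.
\]
If the last block is a pair, we set $\xi=2$. This limiting system is then
nonsingular, with solution $(\alpha_0,\alpha_1,\alpha_2)=(\frac12,2,\frac12)$.
If the last block is a singleton, we set $\alpha_2=0$. The limiting system is
again nonsingular, with solution $(\alpha_0,\alpha_1,\xi)=(1,2,1)$.

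Choose $g$ large in terms of $k$. In both cases the true $3\times3$ system is
then nonsingular and gives $\lambda_S>0$, and in the second case it gives
$\frac12<\xi<2$. Thus $P_z$ vanishes at the nodes of $S$ and is positive at all
others.

To check the rank, consider a vanishing combination of the rows
of~\eqref{eq:met}. The columns of $t$ show that rows $3,\dots,n-1$ do not occur
in it. Varying our three unknowns leaves $A_Sz$ fixed and acts on rows $0,1,2$
by a nonsingular matrix, so these rows do not occur either. The remaining rows
are independent, since $A_S$ is a Vandermonde matrix with $|S|\le n$.

It remains to make $M$ positive definite. On
$\ker R^T=\operatorname{span}(e_0,e_1,e_2)$, its quadratic form is $2z_2^2$ if
$n=4$ and zero if $n\ge6$. By Lemma~\ref{lem:stable} we may replace $M$ by
$M+\varepsilon I$, which is positive definite on $\ker R^T$. Adding
$\omega RR^T$ with large $\omega$ makes it positive definite on $\R^n$. This
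last change only replaces $t$ by $t+\omega R^Tz$ in~\eqref{eq:met}, so the same
sets are met.
\end{proof}

\subsection{An obstruction for every matrix}

In Proposition~\ref{prop:cyclic}, the point and its normal vector are tied by
the three linear relations~\eqref{eq:moments}. We now show that a fourth
relation rules out meeting all $k$-subsets of a large set of constraints. The
statement is in homogeneous coordinates.

\begin{proposition}\label{prop:obstruction}
For all integers $N\ge2$ and $k\ge3$ there is a $T=T(N,k)\ge k$ with the
following property. Let $a_1,\dots,a_T\in\R^N$ be in general position, let
$W\subseteq\R^N$ be a subspace of codimension at most $2k-3$, and let
$\Lambda:W\to\R^N$ be linear. Then for some $k$-set
$S\subseteq\{1,\dots,T\}$ there are no $y\in\R^N$ and
$f=\sum_{i\in S}\lambda_ia_i$, with all $\lambda_i>0$, such that
\begin{equation}
a_i^Ty=0\ \ (i\in S),\qquad a_i^Ty>0\ \ (i\notin S),\qquad
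w^Tf=\Lambda(w)^Ty\ \ (w\in W). \label{eq:hyp}
\end{equation}
\end{proposition}
\begin{proof}
Suppose that such $y$ and $f$ exist for every $k$-set $S$, and fix a choice for
each. By \emph{thinning} we mean passing to a subsequence of the $a_i$ and
renumbering it. Thinning preserves~\eqref{eq:hyp} and~\eqref{eq:growth}. An
invertible linear map of the $a_i$ also preserves~\eqref{eq:hyp} if $y$, $W$ and
$\Lambda$ are transformed accordingly. By Theorem~\ref{thm:por} we may thus
assume~\eqref{eq:growth} with $K=100N^2$.

Put $\Delta=2k+1$. We shall thin a bounded number of times, using Ramsey's
theorem or the pigeonhole principle with a number of colors that depends only
on $N$ and $k$. We take $T$ so large that $4\Delta^2$ vectors remain at the end.

\smallskip\noindent\emph{Step 1: large coordinates of $y$.}
This step is a variant of the argument for \cite[Lemma~2.1]{por18}. To a tuple
$I=(i_0<\dots<i_{2k})$ we associate the set $S=\{i_1,i_3,\dots,i_{2k-1}\}$ and
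its vectors $y$ and $f$. Note that $y\ne0$. Call the coordinate $j$
\emph{large at $i$} if
\[
a_{i,j}|y_j|\ge\frac1N\max_{j'}a_{i,j'}|y_{j'}|.
\]
If $j$ is large at $i$, if $j'$ is large at $i'$, and if $i<i'$, then $j\le j'$.
Otherwise~\eqref{eq:growth} would give
\[
\frac{a_{i',j}|y_j|}{a_{i',j'}|y_{j'}|}
>K\,\frac{a_{i,j}|y_j|}{a_{i,j'}|y_{j'}|}\ge\frac KN>N,
\]
although $j'$ is large at $i'$.

If $a_i^Ty\ge0$, the positive terms of this sum add up to at least the largest
absolute value of a term. So some $j$ with $y_j>0$ is large at $i$. If
$a_i^Ty=0$, then in the same way some $j$ with $y_j<0$ is large at $i$. Choose a
coordinate $u_l$ that is large at $i_l$ and satisfies $(-1)^ly_{u_l}>0$. Then
$u_0<\dots<u_{2k}$, and in particular $N\ge2k+1$. By Ramsey's theorem we may
thin so that $(u_0,\dots,u_{2k})$ does not depend on $I$. For all $I$, $l$
and $j$ we now have
\begin{equation}
y_{u_l}\ne0,\qquad a_{i_l,j}|y_j|\le N\,a_{i_l,u_l}|y_{u_l}|. \label{eq:large}
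\end{equation}

\smallskip\noindent\emph{Step 2: four relations between single coordinates.}
The vectors $w\in W$ for which $\Lambda(w)$ is supported on
$\{u_0,\dots,u_{2k}\}$ form a subspace of dimension at least
\[
N-(2k-3)-\bigl(N-(2k+1)\bigr)=4.
\]
Let the rows of a $4\times N$ matrix $V$ be independent vectors of this
subspace, and let $V_J$ denote its columns indexed by $J$. For each $i$ choose a
$4$-set $J$ that maximizes $|\det V_J|\prod_{j\in J}a_{i,j}$. Thin so that
$J=\{j_1<j_2<j_3<j_4\}$ does not depend on $i$. Let $w^1,\dots,w^4$ be the rows
of $V_J^{-1}V$. Then $w^\alpha_{j_\alpha}=1$, and Cramer's rule gives
$|w^\alpha_j|\,a_{i,j}\le a_{i,j_\alpha}$ for all $i$ and $j$.

Put $v^\alpha=\Lambda(w^\alpha)$. For each $i$ choose
$\ell(\alpha)\in\{0,\dots,2k\}$ as an index $l$ that maximizes
$|v^\alpha_{u_l}|/a_{i,u_l}$. Thin so that $\ell(1),\dots,\ell(4)$ do not depend
on $i$. Write $\bar u_\alpha=u_{\ell(\alpha)}$ and
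$\kappa_\alpha=|v^\alpha_{\bar u_\alpha}|$.

Now discard the first and the last vector. For each remaining $i$, both
maximality properties hold at $i-1$ and at $i+1$. Applying~\eqref{eq:growth} at
the appropriate neighbor improves them by a factor $K$:
\begin{equation}
|w^\alpha_j|\,a_{i,j}\le\frac{a_{i,j_\alpha}}K\quad(j\ne j_\alpha),\qquad
\frac{|v^\alpha_j|}{a_{i,j}}\le\frac{\kappa_\alpha}{K\,a_{i,\bar u_\alpha}}
\quad(j\ne\bar u_\alpha). \label{eq:dominant}
\end{equation}
By the first inequality, $(w^\alpha)^Ta_i/a_{i,j_\alpha}\in[\frac12,\frac32]$
for all $i$. Hence $(w^\alpha)^Tf/f_{j_\alpha}\in[\frac12,\frac32]$. The second
inequality at $i=i_{\ell(\alpha)}$, multiplied by~\eqref{eq:large}, gives
$|v^\alpha_jy_j|\le(N/K)\,\kappa_\alpha|y_{\bar u_\alpha}|$ for
$j\ne\bar u_\alpha$. Hence $|(v^\alpha)^Ty|$ lies between $\frac12$ and
$\frac32$ times $\kappa_\alpha|y_{\bar u_\alpha}|$. Since
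$(v^\alpha)^Ty=(w^\alpha)^Tf>0$, we conclude that $\kappa_\alpha>0$ and that,
for every $I$,
\begin{equation}
\tfrac13\,\kappa_\alpha|y_{\bar u_\alpha}|\le f_{j_\alpha}
\le3\,\kappa_\alpha|y_{\bar u_\alpha}|\qquad(\alpha=1,\dots,4).
\label{eq:match}
\end{equation}

\smallskip\noindent\emph{Step 3: the relations reverse the order of the
coordinates.}
For $\alpha<\beta$ put
\[
g_{\alpha\beta}(i)=\frac{a_{i,j_\beta}}{a_{i,j_\alpha}},\qquad
h_{\alpha\beta}(i)=\frac{\kappa_\beta\,a_{i,\bar u_\alpha}}
{\kappa_\alpha\,a_{i,\bar u_\beta}},\qquad
\rho_{\alpha\beta}(I)=\frac{f_{j_\beta}}{f_{j_\alpha}}.
\]
We omit the subscripts while $\alpha$ and $\beta$ are fixed.
By~\eqref{eq:growth}, $g(i+1)>Kg(i)$. The ratio $\rho(I)$ is a weighted average
of the values of $g$ on $S$. It can also be estimated by~\eqref{eq:match} and
by~\eqref{eq:large} with $l=\ell(\alpha)$ and $l=\ell(\beta)$. This gives
\begin{equation}
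g(i_0)\le\rho(I)\le g(i_{2k}),\qquad
\frac{h(i_{\ell(\beta)})}{9N}\le\rho(I)\le9N\,h(i_{\ell(\alpha)}).
\label{eq:two}
\end{equation}
Let $\Delta<i\le4\Delta^2-\Delta$. Apply~\eqref{eq:two} to the tuple of
consecutive integers with $i_{\ell(\alpha)}=i$, and to the one with
$i_{\ell(\beta)}=i$. We obtain $g(i-2k)\le9Nh(i)$ and $h(i)\le9Ng(i+2k)$. Since
$K>81N^2$, it follows that
\begin{equation}
g(i-\Delta)<\frac{h(i)}{9N},\qquad 9N\,h(i)<g(i+\Delta). \label{eq:gh}
\end{equation}

From now on, let $I$ be the tuple with $i_l=3\Delta(l+1)$. By~\eqref{eq:gh},
\[
h(i_0)<g(i_0+\Delta)<g(i_1-\Delta)<h(i_1).
\]
In view of~\eqref{eq:growth}, this forces $\bar u_\alpha>\bar u_\beta$.
Together with~\eqref{eq:two} and~\eqref{eq:gh}, we have for all $\alpha<\beta$
\begin{equation}
\ell(\alpha)>\ell(\beta),\qquad
g_{\alpha\beta}(i_{\ell(\beta)}-\Delta)<\rho_{\alpha\beta}(I)
<g_{\alpha\beta}(i_{\ell(\alpha)}+\Delta). \label{eq:reverse}
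\end{equation}

\smallskip\noindent\emph{Step 4: positive multipliers preserve the order.}
Let $\sigma\in S$ maximize $\lambda_ia_{i,j_2}$, and let $\sigma'\in S$ maximize
$\lambda_ia_{i,j_3}$. The ratio $a_{i,j_3}/a_{i,j_2}$ is strictly increasing in
$i$, so $\sigma\le\sigma'$. Each coordinate of $f$ is a sum of $k<K$ positive
terms. Therefore
\[
\rho_{12}(I)\le k\,g_{12}(\sigma)<g_{12}(\sigma+1),\qquad
\rho_{34}(I)\ge\frac{g_{34}(\sigma')}k>g_{34}(\sigma'-1).
\]
Comparison with~\eqref{eq:reverse} gives
\[
i_{\ell(2)}-\Delta\le\sigma\le\sigma'\le i_{\ell(3)}+\Delta.
\]
But $\ell(2)>\ell(3)$, so $i_{\ell(2)}-i_{\ell(3)}\ge3\Delta$. This is a
contradiction.
\end{proof}

\subsection{The threshold}

We can now say exactly when a family can meet asymptotically $\Phi(n,m)$ sets.

\begin{theorem}\label{thm:family}
Fix $n\ge2$ and $p\ge1$. Let $k=\lfloor n/2\rfloor$ and
$k_0=\min\{k,\lfloor(p+3)/2\rfloor\}$. Then
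\begin{equation}
\left(\frac{k_0^{k_0}}{k_0!}\cdot\frac{k!}{k^k}-O\Bigl(\frac1m\Bigr)\right)
\Phi(n,m)\le E_p(n,m)\le\Phi(n,m), \label{eq:bounds}
\end{equation}
and the lower bound holds already for polytopes and $M=I$. Moreover:
\begin{itemize}
\item[(a)] If $p\ge2k-3$, then $E_p(n,m)=(1-O(1/m))\,\Phi(n,m)$.
\item[(b)] If $p\le2k-4$, then $E_p(n,m)\le(1-c_n)\,\Phi(n,m)$ for all large
$m$, where $c_n>0$ depends only on $n$.
\end{itemize}
\end{theorem}
\begin{proof}
For $k=1$ the lower bound follows from Theorem~\ref{thm:all}, since zero
columns can be appended to $R$. Let $k\ge2$, so that $k_0\ge2$ and
$2k_0-3\le p$. Put $m'=\lfloor(m-n-3)/k\rfloor$. Start from the family of
Proposition~\ref{prop:cyclic} in dimension $2k_0$ with $k_0m'$ inequalities, and
append zero columns until it has $p$ parameters. By
Propositions~\ref{prop:driver} and~\ref{prop:product}, add $k-k_0$ polygons with
$m'$ sides, and an interval if $n$ is odd. Then apply Lemma~\ref{lem:realize}.
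The resulting family has at most $km'+n+3\le m$ inequalities and meets at least
\[
\bigl(1-O(1/m)\bigr)\,\gamma_n\,\frac{k_0^{k_0}}{k_0!}\Bigl(\frac mk\Bigr)^k
\]
sets. By~\eqref{eq:Phi} this is the lower bound in~\eqref{eq:bounds}.

For the upper bounds, take a family that meets $\nu\ge1$ sets. After adding
copies of the inequality $0^Tz\ge-1$, we may assume that it has exactly $m>n$
inequalities. By Lemma~\ref{lem:stable} we may also assume that the vectors
$a_i=(A_i,-b_i)^T\in\R^{n+1}$ are in general position. The cone
$\{y\mid a_i^Ty\ge0\text{ for all }i\}$ is then pointed. It has an interior
point, because the rows active at a witness are independent. So it is the cone
over an $n$-polytope with at most $m$ facets. A witness for $S$ gives a point
$y=(z,1)$ in the relative interior of a face of codimension $|S|$, and different
sets give different faces. Applying Theorem~\ref{thm:ubt} in every codimension
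other than $k$, we obtain
\begin{equation}
\nu\le\Phi(n,m)-\#\{S\mid |S|=k\text{ and $S$ is not met}\}. \label{eq:deficit}
\end{equation}
This proves~\eqref{eq:bounds}. Part (a) follows, since $k_0=k$ when
$p\ge2k-3$.

Let $p\le2k-4$, so that $k\ge3$. Put
\[
W=\{(w,0)\in\R^{n+1}\mid R^Tw=0\},\qquad\Lambda(w,0)=(M^Tw,\,q^Tw).
\]
The codimension of $W$ is at most $p+1\le2k-3$. Multiplying the first equation
of~\eqref{eq:met} by $w^T$ shows that every witness gives a solution
of~\eqref{eq:hyp}. By Proposition~\ref{prop:obstruction}, every set of
$T=T(n+1,k)$ constraints therefore contains a $k$-set that is not met. A given
$k$-set lies in $\binom{m-k}{T-k}$ sets of size $T$. So the number of $k$-sets
that are not met is at least
\[
\binom mT\Big/\binom{m-k}{T-k}=\binom mk\Big/\binom Tk.
\]
By~\eqref{eq:deficit} and~\eqref{eq:Phi}, part (b) holds with
$c_n=1/\bigl(2\gamma_n\binom Tk\bigr)$.
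\end{proof}

The case of one parameter gives the result for \PATHAVI{}.

\begin{theorem}\label{thm:main}
Fix $n\ge2$. Then $L(n,m)/\Phi(n,m)\to1$ as $m\to\infty$ if and only if
$n\le5$. More precisely:
\begin{itemize}
\item[(a)] If $n\le5$, then $L(n,m)=(1-O(1/m))\,\Phi(n,m)$. In particular,
$L(4,m)=2m^2+O(m)$ and $L(5,m)=6m^2+O(m)$.
\item[(b)] If $n\ge6$, then for all large $m$
\[
\Bigl(\frac{2\,k!}{k^k}-O(1/m)\Bigr)\Phi(n,m)\le L(n,m)\le(1-c_n)\,\Phi(n,m).
\]
\end{itemize}
The lower bounds hold already for polytopes and $M=I$.
\end{theorem}
\begin{proof}
Take $p=1$ in Theorem~\ref{thm:family}. The condition $1\ge2k-3$ is equivalent
to $n\le5$, and $k_0=2$ for $n\ge4$. The upper bounds follow from
$L(n,m)\le E_1(n,m)$. The families used for the lower bounds were obtained
through Lemma~\ref{lem:realize}, which for $p=1$ places the sets counted on one
nondegenerate run.
\end{proof}

\section{Worst-case path lengths: the AVI and its MCP reformulation}
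\label{sec:mcp}

In this section, we show that the MCP reformulation behaves like an AVI with one
more variable. As in \cite[Section~5]{khf18}, both formulations are solved by
complementary pivoting from a ray start. We do not model the crash procedure or
the other heuristics of the \textsc{Path} solver.

\subsection{The reformulation as an AVI in one more dimension}

The MCP reformulation keeps simple bounds on $z$ as a box, and treats the
multipliers of the other inequalities as nonnegative variables. Its covering
vector has a component for each of these multipliers. The path therefore
solves~\eqref{eq:comp} with $d_i>0$ for a dualized inequality and $d_i=0$ for a
bound that is kept. The vector $r$ lies in the relative interior of the normal
cone to the box at the starting point. We write $\LM(n,m)$ for the maximum length
of such a nondegenerate run, over all AVIs in dimension $n$ with at most $m$
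inequalities, bounds included.

\begin{lemma}\label{lem:lift}
$\LM(n,m)\le E_1(n+1,m)$.
\end{lemma}
\begin{proof}
Regard $(z,t)$ as the variable, and consider the one-parameter family
\[
\hat A=[\,A\ \ d\,],\quad\hat b=b,\quad
\hat M=\begin{pmatrix}M&-r\\0&0\end{pmatrix},\quad
\hat q=\binom q0,\quad\hat R=\binom01.
\]
Its system~\eqref{eq:met} consists of~\eqref{eq:piece} and the equation
$-\hat t=d_S^T\lambda_S$, which only determines the new parameter $\hat t$.
So this family meets the set $S$ of every piece of the run.
\end{proof}

For the converse, we apply a projective transformation that turns the first edge
of a path into a starting ray.

\begin{proposition}\label{prop:mcp}
Suppose that a one-parameter family with $M=I$, on a polytope in $\R^{n+1}$ given
by $m$ inequalities, meets $\nu\ge5$ sets. Then there is an AVI in $\R^n$, with
$m$ inequalities and a symmetric positive definite matrix, whose MCP
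reformulation has a nondegenerate run of length at least $\nu-3$. The feasible
set of this AVI is a simplex.
\end{proposition}
\begin{proof}
Denote the variable in $\R^{n+1}$ by $y$, the parameter by $\tau$, and the slacks
by $s_i(y)=A_iy-b_i$. Make the data generic as in the proof of
Lemma~\ref{lem:realize}, and increase $\nu$ if more sets are then met. As $\tau$
decreases over $\R$, the point $\pi_C(\tau r-q)$ passes through faces with active
sets $S_1,\dots,S_\nu$. The first and the last are the vertices that maximize and
minimize $r^Ty$. By nondegeneracy, consecutive sets differ in one index, so $S_2$
and $S_{\nu-1}$ define edges. Renumber so that $S_2=\{1,\dots,n\}$.

Choose witness points $y^1,\dots,y^\nu$. They are distinct, and the projection
inequality $(\tau-\tau')\,r^T(y-y')\ge\|y-y'\|^2$ shows that $r^Ty^l$ is strictly
decreasing in $l$. Choose $y^{\nu-1}$ so close to the vertex $y^\nu$ that the
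level set of $r^Ty$ through it cuts $C$ in a simplex, on which the inequalities
outside $S_\nu$ are strict. Put
\[
\eta(y)=r^T(y^2-y),\qquad\theta(y)=r^T(y-y^{\nu-1}).
\]
The independent functions $s_1,\dots,s_n$ vanish on the edge of $S_2$. The
restrictions of $\eta$ and $\theta$ to that edge are independent, because $\eta$
is nonconstant there and $\eta+\theta$ is a positive constant. So these $n+2$
functions form a basis of the affine functions on $\R^{n+1}$.

Let $w^1,\dots,w^n$ be the basis of $r^\perp$ with $A_jw^l=\delta_{jl}$ for
$j\le n$. Define new data by the expansions
\[
s_i=\sum_{l=1}^nA'_{il}s_l-b'_i\eta+d_i\theta\quad(i\le m),\qquad
\langle w^j,y+q\rangle=\sum_{l=1}^nM'_{jl}s_l+q'_j\eta-r'_j\theta\quad(j\le n).
\]
Differentiation along $w^l$ gives $A'_{il}=A_iw^l$ and
$M'_{jl}=\langle w^j,w^l\rangle$. Thus $M'$ is symmetric positive definite. For
$i\le n$, the $i$th inequality of $A'z\ge b'$ is the bound $z_i\ge0$, and $d_i=0$.
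Now evaluate the expansions at $y^2$, where $\eta=s_1=\dots=s_n=0$ and
$\theta>0$. We get $d_i>0$ for $i>n$. We also get $r'_j<0$, because
$\langle w^j,y^2+q\rangle$ is the $j$th multiplier of the witness for $S_2$.
Hence $(r',d)$ defines a ray start at $z=0$ for the MCP reformulation, and the
starting ray has the set $S_2$.

Where $\eta>0$, put
\[
z_l=s_l/\eta\quad(l\le n),\qquad t=\theta/\eta,\qquad\lambda'=\lambda/\eta.
\]
The map $(y,\lambda)\mapsto(z,t,\lambda')$ is a local diffeomorphism. Under it,
$A'z-b'+td=s/\eta$, and the condition $y+q-A^T\lambda\in\R r$ becomes
$M'z+q'-tr'=A'^T\lambda'$. So each of $S_3,\dots,S_{\nu-2}$ gives a strictly
complementary solution of~\eqref{eq:comp} for the new data, with $t>0$. The
solution set of the corresponding system~\eqref{eq:piece} is one-dimensional, as
it was before the transformation. That system therefore has full row rank. Hence
these solutions survive a small perturbation of $(q',b')$ that makes the new
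system nondegenerate. The feasible set $\{A'z\ge b'\}$ is an affine image of
$C\cap\{\theta=0\}$, and it remains a simplex.

The new AVI has a solution, and its MCP reformulation is a linear complementarity
problem with a positive semidefinite matrix. We use two standard facts about such
problems~\cite[Chapters 3 and 4]{cps92}: Lemke's method finds a solution if there
is one, and the solution set is convex. By the first, the run reaches $t=0$, so it
contains a solution for every $t>0$. By nondegeneracy, the run is a connected
component of the solutions of~\eqref{eq:comp} with $t\ge0$. By the second fact,
applied for each fixed $t$, it contains all solutions with $t>0$. It therefore has
a piece for each of $S_2,\dots,S_{\nu-2}$.
\end{proof}

\subsection{Comparison of the two formulations}

The bounds of Section~\ref{sec:theory} now carry over.

\begin{theorem}\label{thm:mcp}
Fix $n\ge2$ and let $k'=\lceil n/2\rceil$. If $n\le4$, then
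$\LM(n,m)=(1-O(1/m))\,\Phi(n+1,m)$. If $n\ge5$, then for all large $m$
\[
\Bigl(\frac{2\,k'!}{(k')^{k'}}-O(1/m)\Bigr)\Phi(n+1,m)\le\LM(n,m)
\le(1-c_{n+1})\,\Phi(n+1,m).
\]
The lower bounds hold already for symmetric positive definite $M$. The ratio
$\LM(n,m)/L(n,m)$ is $\Theta(1)$ for even $n$ and $\Theta(m)$ for odd $n$, and it
tends to $3$ for $n=2$ and $n=4$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:family} in dimension $n+1$ with $p=1$. The upper bounds
follow by Lemma~\ref{lem:lift}, and the lower bounds by
Proposition~\ref{prop:mcp}. The statements on the ratio follow from
Theorem~\ref{thm:main} and~\eqref{eq:Phi}.
\end{proof}

On a single instance, either formulation can reach the order of its worst case
while the other needs a bounded number of pivots.

\begin{corollary}
Fix $n\ge2$. For all large $m$ there are AVIs in $\R^n$, with at most $m$
inequalities and symmetric positive definite matrices, of each of the following
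kinds.
\begin{itemize}
\item[(a)] Some nondegenerate run on the MCP reformulation has length
$\Theta(m^{\lceil n/2\rceil})$, while every nondegenerate run of \PATHAVI{} has
length less than $2^{n+1}$. All but $n+1$ of the inequalities are redundant.
\item[(b)] Some nondegenerate run of \PATHAVI{} has length
$\Theta(m^{\lfloor n/2\rfloor})$, while the starting point of the MCP
reformulation, with all inequalities dualized, is already a solution.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), use the instances behind the lower bounds of Theorem~\ref{thm:mcp}. Their
feasible sets are simplices, which have $2^{n+1}-1$ nonempty faces. For (b), take
the instance of Theorem~\ref{thm:all}. The line $\{tr-q\}$ passes through every
cell, including $C$ itself. Shift $q$ along $r$ so that $-q$ is a generic point of
this line in the interior of $C$. One of the covering vectors $r$ and $-r$ then
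gives a run through at least half of the cells. The MCP reformulation starts from
$\lambda=0$ and $z=-q$, which is the solution.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined when the face count of~\cite{khf18}, maximized over feasible
sets, is an asymptotically exact estimate of the worst case of \PATHAVI{} in fixed
dimension. It is exact up to dimension five, already for Euclidean projection.
From dimension six on it is too large by a constant factor, even when all matrices
and all ray starts are allowed. The MCP reformulation obeys the same asymptotic
bounds in one more dimension, although its manifold has exponentially many cells.

Some questions remain. Our constant $c_n$ comes from Ramsey's theorem and is very
small. We do not know the true value of $\limsup_m L(n,m)/\Phi(n,m)$ for any
$n\ge6$, nor whether it tends to zero with $n$. We also do not know whether
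$L(n,m)=\Phi(n,m)$ holds exactly for $n=4$ and $n=5$. Finally, our lower bounds
choose the ray start, and they make no claim about the size of the numbers in the
data.

\end{document}
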